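# The exact minimax risk of genetic prediction at every communication budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohorts in a genetic consortium usually share marginal summary statistics, and the analyst fills in the missing correlations from a reference panel. The resulting predictors are less accurate than those fitted to pooled individual-level data. We determine how much must be communicated to recover any given part of this loss. Consider a Gaussian linear model with $p$ variants and $n\asymp p$ individuals, spread over many cohorts. Each cohort sends one arbitrary message, and the total budget is $B$ bits per genotype. For every $B>0$, we find the exact limits of the minimax prediction risk and the out-of-sample accuracy. They are given by one scalar equation, which interpolates between the accuracy of summary statistics and that of pooled data. The optimum is attained by a reference panel-based ridge estimator. Its panel is taken from the training data, adjusted for the phenotype and quantized, and we identify the optimal panel size and precision. The lower bound rests on a dimension-free Gaussian approximation for normal mixtures and a sharp inequality for compressed random subspaces.

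## 1 Introduction

Large genome-wide association studies combine many cohorts that cannot pool their records. Each cohort reports the marginal associations between its genotypes and the phenotype. To build a predictor from the sum $X^\top y$ of these reports, the analyst replaces the unavailable matrix $X^\top X$ by the Gram matrix of a reference panel $W$.

Su, Sun, Yang and Zhao (2024) computed the exact risks of the resulting lasso and ridge estimators, building on Zhao, Zheng and Zhu (2024). They found a persistent gap between these estimators and their individual-level counterparts. Let $h^2$ be the heritability and $\gamma=\lim p/n$. For isotropic features, ridge with an external panel has limiting accuracy at most $h^4/(h^2+\gamma)$, whatever the size of the panel. Ridge on pooled data does strictly better. Su et al. interpret the gap as the price of convenient data sharing, and they ask whether better panels would reduce it. This suggests two questions that do not refer to any particular estimator:

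> *What is the best accuracy that a given amount of communication can buy? Is a reference panel the right thing to communicate, and if so, which panel?*

Earlier work answers other versions of these questions. Li, Cai and Li (2022) obtain minimax rates for sparse regression with an external panel. Dobriban and Sheng (2020) compute the exact risk of weighted averages of local ridge estimators. Lower bounds for general communication protocols (Duchi et al., 2014; Braverman et al., 2016; Dagan and Shamir, 2018; Vempala, Wang and Woodruff, 2020) give orders of magnitude. So do the related memory lower bounds (Sharan, Sidford and Valiant, 2019; OpenAI, 2026). Such bounds cannot resolve our gap, which is a constant factor. Exact trade-offs are known for Gaussian location models, notably the CEO problem (Oohama, 1998) and quantized normal means (Zhu and Lafferty, 2014). In our problem the budget is spent on the random design, and the data and parameter are not jointly Gaussian.

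Our contributions are the following. First, we find the exact minimax risk over all one-round protocols with $Bnp$ bits, for every $B>0$. We know of no earlier exact risk for distributed regression at this scale of communication. Second, we show that summary statistics together with a suitable in-sample panel attain the optimum. Last, we determine how that panel should be built. A small budget should go to a small panel, stored with at least $0.9$ bits per genotype. Table 1 relates these results to the literature.

**Table 1.** Limiting accuracy by what is shared. The first and last rows refer to optimally tuned ridge with isotropic features.

| Shared information | Accuracy | Source |
|---|---|---|
| Summary statistics, external panel | $h^4/(h^2+\gamma)$ | Zhao et al. (2024); Su et al. (2024) |
| The best $Bnp$ bits | $r_*$ in (2) | Theorems 1 and 2 |
| All data | $r_\infty$ in (3) | Dicker (2016); Dobriban and Wager (2018) |

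**Paper overview.** Section 2 describes the model. Section 3 states the main results, and Section 4 presents the two tools behind the lower bound. Section 5 discusses their scope. All proofs are in the Appendix.

**Notation.** We write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, with norm $\|\cdot\|_\Sigma$. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The order $\preceq$ is the positive semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. Mutual information $\mathrm I(\cdot\,;\cdot)$ is in bits. A *uniform frame* is a uniformly distributed $m\times p$ matrix with orthonormal rows.

## 2 One-round protocols

### 2.1 The model

Cohort $k\in\{1,\dots,K\}$ observes $X_k\in\mathbb R^{n_k\times p}$ and
$$y_k=X_k\beta_0+\epsilon_k .$$
The stacked data are $(X,y)$, and $n=\sum_k n_k$.

**Condition 1.** As $p\to\infty$, we have $p/n\to\gamma\in(0,\infty)$, $\max_k n_k=o(p)$ and $K=o(p/\log p)$.

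The last requirement makes the cost of sending summary statistics negligible. The lower bound does not use it.

**Condition 2.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is any known positive definite matrix. The noise is independent of $X$ and has independent $N(0,1-h^2)$ entries, where $h^2\in(0,1)$ is fixed.

We assume nothing about the effects beyond their heritability:
$$\beta_0\in\mathcal B_p=\big\{\beta:\ \big|\,\|\beta\|_\Sigma^2-h^2\big|\le p^{-1/4}\big\}.$$

### 2.2 Protocols and risk measures

**Definition 1.** In a *protocol with budget $B$*, all parties share a random element $\omega$. It is independent of the data, and its law does not depend on $\beta_0$. Cohort $k$ sends a binary string $M_k=M_k(X_k,y_k,\omega)$ of prescribed length. The lengths sum to at most $Bnp$. The analyst outputs $\hat\beta=\hat\beta(M_1,\dots,M_K,\omega)$.

All maps are arbitrary measurable functions. The element $\omega$ may contain an external reference panel of any size. We use the prediction loss $\|\hat\beta-\beta_0\|_\Sigma^2$ and the out-of-sample accuracy
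$$A^2(\hat\beta)=\frac{\langle\hat\beta,\beta_0\rangle_\Sigma^2}{\|\hat\beta\|_\Sigma^2\,(\|\beta_0\|_\Sigma^2+1-h^2)},\qquad A^2(0)=0 .$$
This is the squared correlation between the predicted and observed phenotypes of a new individual.

## 3 The optimal accuracy at every budget

### 3.1 The fixed point equation

Let $u(q)=\frac12\log_2\frac1{1-q}$. For $r\in[0,1)$ and $B\ge0$, define
$$\Phi(r,B)=\max\Big\{\frac{fq^2}{1-qr}:\ f\in[0,1],\ q\in[0,1),\ f\,u(q)\le B\Big\}.\tag{1}$$
Here $f$ will be the size of the panel relative to $n$, and $q$ its fidelity.

**Proposition 1.** *The function $\Phi$ is continuous, and it is concave and strictly increasing in $B$. The equation*
$$\frac{\gamma}{h^2}=(h^2-r)\Big\{\frac1r+\Phi(r,B)\Big\}\tag{2}$$
*has a unique solution $r_*=r_*(h^2,\gamma,B)$ in $(0,h^2)$. The solution is continuous in its arguments and strictly increasing in $B$.*

### 3.2 Asymptotic results

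**Theorem 1.** *Assume Conditions 1 and 2, and let $B>0$. Optimizing over all protocols with budget $B$,*
$$\lim_{p\to\infty}\ \inf_{\hat\beta}\ \sup_{\beta_0\in\mathcal B_p}\mathbb E\|\hat\beta-\beta_0\|_\Sigma^2=h^2-r_*,\qquad
\lim_{p\to\infty}\ \sup_{\hat\beta}\ \inf_{\beta_0\in\mathcal B_p}\mathbb E A^2(\hat\beta)=r_* .$$
*The same limits hold when the worst case over $\mathcal B_p$ is replaced by the average over $\beta_0\sim N(0,h^2\Sigma^{-1}/p)$.*

As $B\to0$, the solution $r_*$ tends to $h^4/(h^2+\gamma)$. As $B\to\infty$, it tends to the solution $r_\infty\in(0,h^2)$ of
$$\gamma\,r(1-r)=h^2(h^2-r),\tag{3}$$
which is the accuracy of ridge on pooled data. Theorem 1 therefore describes the whole range between the two ridge estimators that Su et al. compare.

We now give an optimal protocol. Fix $f\in(0,1]$ and $q\in(0,1)$. Choose integers $0\le w_k\le n_k-1$ with $\sum_kw_k/n\to f$. Cohort $k$ picks an $n_k\times w_k$ matrix $O_k=O_k(y_k)$ whose columns are orthonormal and orthogonal to $y_k$. It forms
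$$W_k=\sqrt q\,O_k^\top X_k+\sqrt{1-q}\,Z_k ,$$
where $Z_k$ has fresh independent $N(0,\Sigma)$ rows. Stacking the $W_k$ gives the panel $W$.

Let $r\in(0,h^2)$ solve
$$\frac\gamma{h^2}=(h^2-r)\Big(\frac1r+\frac{fq^2}{1-qr}\Big),\tag{4}$$
and set
$$x=\frac{q(h^2-r)}{1-qr},\qquad \lambda=(1-x)\Big(\frac1x-\frac f\gamma\Big),\qquad
\hat\beta_{f,q}=\frac{1-qh^2}{q}\,(W^\top W+p\lambda\Sigma)^{-1}X^\top y .$$

**Theorem 2.** *Assume Conditions 1 and 2. Then $\lambda>0$, and for every sequence $\beta_0\in\mathcal B_p$, in probability,*
$$\|\hat\beta_{f,q}-\beta_0\|_\Sigma^2\to h^2-r,\qquad A^2(\hat\beta_{f,q})\to r .$$
*A protocol with budget $f\,u(q)$ attains the same limits.*

Taking $(f,q)$ to be the maximizer in (1) at $r=r_*$ attains the limits in Theorem 1. When $\Sigma=I$, the estimator $\hat\beta_{f,q}$ is a scalar multiple of the reference panel ridge estimator studied by Su et al. With the right panel, that estimator cannot be improved by any other messages of the same total length.

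### 3.3 The size and precision of the optimal panel

**Corollary 1.** *Let $q_0$ be the unique maximizer of $q^2/\{(1-qr_*)u(q)\}$ on $(0,1)$. The optimal parameters are*
$$q=\max\{q_0,\,1-4^{-B}\},\qquad f=B/u(q).$$
*For all $h^2$, $\gamma$ and $B$, we have $q_0>0.715$, and hence $u(q)>0.9$.*

As the budget grows, the panel first grows in size. Once it is as large as the study, further bits go to precision. Spreading a small budget over all participants is wasteful, because a row of low fidelity $q$ costs order $q$ and contributes only order $q^2$ to (4).

**Table 2.** Values of $r_*$ from (2).

| $(h^2,\gamma)$ | $B\to0$ | $B=0.5$ | $B=1$ | $B=2$ | $B\to\infty$ |
|---|---|---|---|---|---|
| $(0.6,\ 1)$ | 0.225 | 0.236 | 0.248 | 0.264 | 0.271 |
| $(0.8,\ 0.5)$ | 0.492 | 0.535 | 0.575 | 0.633 | 0.660 |

## 4 Lower bounds for arbitrary messages

### 4.1 Gaussian approximation of normal mixtures

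Under a Gaussian prior, the posterior given a cohort's data is Gaussian. The posterior given its message is a mixture of Gaussians, over which we have no direct control. The next theorem shows that revealing a few samples from any such mixture makes its score nearly linear. The number of samples does not depend on the dimension.

**Theorem 3.** *Let $\Gamma$ be a random symmetric $p\times p$ matrix with $aI\preceq\Gamma\preceq I$, where $a>0$. Let $M$ be any random element. Given $(\Gamma,M)$, let $\xi,\xi_1,\xi_2,\dots$ be independent $N(0,\Gamma)$ vectors. For each integer $J\ge1$, there is a nonrandom $\ell<J^3$ with the following property. Put $T=(M,\xi_1,\dots,\xi_\ell)$ and $\bar\Gamma=\mathbb E[\Gamma\mid T]$, and let $\pi_T$ be the density of $\xi$ given $T$. Then*
$$\mathbb E\big\|\nabla\log\pi_T(\xi)+\bar\Gamma^{-1}\xi\big\|^2+\mathbb E\big\|\mathbb E[\Gamma\mid T,\xi]-\bar\Gamma\big\|_F^2\le \frac{c(a)\,p}{J}.$$

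The proof combines three known ideas:

- conditioning to reduce correlations (Montanari, 2008; Raghavendra and Tan, 2012);
- rotating independent copies (Lieb, 1990; Geng and Nair, 2014);
- the projection formula for the score of a sum (Stam, 1959; Blachman, 1965).

Eskenazis and Gavalakis (2024) prove a related Fisher information limit theorem for sums of independent Gaussian mixtures.

### 4.2 Compressed random subspaces

Scores of conditionally independent messages add. Theorem 3 therefore reduces the Bayes risk to a trace functional of conditional expectations. The next theorem bounds that functional sharply.

**Theorem 4.** *Fix $\rho\in(0,1)$ and $\alpha,B,\eta>0$. The following holds for every sufficiently large integer $G$ and all $p\ge p_0(G)$, with $m=\lfloor\alpha p/G\rfloor$. Let $(V_k,T_k)$, $k\le G$, be independent pairs, where each $V_k$ is a uniform $m\times p$ frame. Suppose that $\sum_k\mathrm I(V_k;T_k)\le BGmp$, and put*
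$$N_k=\rho\,\mathbb E[V_k^\top V_k\mid T_k],\qquad C=\Big\{I+\sum_{k=1}^G N_k(I-N_k)^{-1}\Big\}^{-1}.\tag{5}$$
*Then*
$$\frac1p\,\mathbb E\operatorname{tr}C\ \ge\ 1-\frac{r_*(\rho,1/\alpha,B)}\rho-\eta .$$

No invariance is assumed of the $T_k$. For example, all cohorts may spend their bits on the same directions. To show that this gains nothing, we bound the Frobenius norm of $I-\mathbb EC$, which in turn controls its trace.

## 5 Discussion

The gap found by Su et al. is a property of one-round data sharing. It shrinks continuously as the budget grows, and in the Gaussian model no finite budget closes it. Once $\Sigma$ is known, an external panel adds nothing, while a phenotype-adjusted in-sample panel is an optimal use of every bit.

The results have four limitations.

- The design is Gaussian, so bit counts should not be read literally for discrete genotypes.
- The optimal protocol uses $\Sigma$. The lower bound remains valid when $\Sigma$ is unknown, but it need not be attained.
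- The least favorable effects are dense. A known sparse architecture can allow higher accuracy, and we have not determined the corresponding curve.
- The lower bound requires cohorts that are small relative to $p$. Theorem 3 has no such restriction, so the main obstacle for biobank-sized cohorts is an analogue of Theorem 4.

# Appendix

Replacing $X$ by $X\Sigma^{-1/2}$ and $\beta_0$ by $\Sigma^{1/2}\beta_0$, we assume throughout that $\Sigma=I$. We use the following standard facts.

**(F1)** Let $Z$ be an $m\times p$ standard Gaussian matrix with $m\le p$. Its singular values lie within $2\sqrt m$ of $\sqrt p$ with probability at least $1-2e^{-m/2}$ (Vershynin, 2012, Corollary 5.35). The matrix $(ZZ^\top)^{-1/2}Z$ is a uniform frame, independent of $ZZ^\top$.

**(F2)** Let $Z$ be a $w\times p$ standard Gaussian matrix, with $w/p\to a>0$, and let $\lambda>0$. Then $p^{-1}\operatorname{tr}(Z^\top Z/p+\lambda I)^{-1}$ converges in probability to the unique positive solution $g$ of $1/g=\lambda+a/(1+g)$. This is the Marchenko–Pastur theorem (Bai and Silverstein, 2010).

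**(F3)** Let $S$ and $S'$ be independent standard $m\times m$ Wishart matrices with $\nu\ge m$ and $\nu'$ degrees of freedom. Then $\det S/\det(S+S')$ is distributed as a product of independent $\mathrm{Beta}((\nu-i+1)/2,\nu'/2)$ variables, $i=1,\dots,m$ (Anderson, 2003, Section 8.4).

**(F4)** If $V'$ is a copy of $V$ independent of $T$, and $\psi\ge0$, then
$$\mathbb E\psi(V,T)\le\mathrm I(V;T)+\log_2\mathbb E\,2^{\psi(V',T)} .$$
This is the Donsker–Varadhan inequality.

**(F5)** Let $Y$ be a matrix-valued function of independent variables, and let $Y_l$ be any function that omits the $l$th variable. Then $\mathbb E\|Y-\mathbb EY\|_F^2\le\sum_l\mathbb E\|Y-Y_l\|_F^2$. This is the Efron–Stein inequality. For (F4) and (F5), see Boucheron, Lugosi and Massart (2013).

## S.1 Proofs for Section 3

The proof of Theorem 1 is deferred to Section S.4.

### S.1.1 Proofs of Proposition 1 and Corollary 1

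Fix $r$, and let $\psi(u)=q^2/(1-qr)$ with $q=1-4^{-u}$. Then
$$\psi'(u)=(\log4)\,\frac{q(1-q)(2-qr)}{(1-qr)^2},$$
and $\psi''$ has the sign of $2-4q+3rq^2-r^2q^3$. This polynomial equals $2$ at $q=0$ and $-(1-r)(2-r)$ at $q=1$. Its derivative is $-1-3(1-rq)^2<0$. So $\psi$ is strictly convex and then strictly concave. It is also increasing and bounded, with $\psi(0)=\psi'(0)=0$.

Hence $\psi(u)/u$ increases up to a unique point $u_0$, which lies in the concave region, and then decreases. It follows that
$$\Phi(r,B)=\max_{u>0}\ \min\{1,B/u\}\,\psi(u)=\begin{cases}B\,\psi(u_0)/u_0,&B\le u_0,\\ \psi(B),&B\ge u_0.\end{cases}$$
This is continuous, concave and strictly increasing in $B$. Joint continuity follows because $(1-qr)/(1-qr')\to1$ uniformly in $q$ as $r'\to r$.

For each $q$, the ratio $(h^2-r)/(1-qr)$ decreases in $r$. The right sides of (2) and (4) therefore decrease strictly and continuously from $\infty$ to $0$ on $(0,h^2)$. This gives the remaining claims of Proposition 1.

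The displayed formula also gives the maximizer in Corollary 1. At $r=0$, the maximizer of $q^2/u(q)$ solves $q=2(1-q)\log\{1/(1-q)\}$ and equals $0.7153\ldots$. Multiplying by the increasing factor $1/(1-qr_*)$ cannot move the maximizer to the left. ∎

### S.1.2 Proof of Theorem 2

Put $a=f/\gamma$. Equation (4) can be written as
$$1-qh^2ax=\frac{h^2(h^2-r)}{\gamma r}.\tag{S1}$$
We have $0<x<1$. Since $h^2>r$ and $fq\le1$,
$$\frac{\gamma}{h^2-r}=h^2\Big(\frac1r+\frac{fq^2}{1-qr}\Big)>fq+\frac{fq^2r}{1-qr}=\frac{fq}{1-qr}.$$
Thus $ax<1$, and so $\lambda>0$.

**Step 1: The law of the inputs.** Let $v=\|\beta_0\|^2+1-h^2$, which tends to $1$. Given $y$, the rows of $X$ are independent with laws $N(y_i\beta_0/v,\ I-\beta_0\beta_0^\top/v)$. Since $O_k^\top y_k=0$, the panel $W$ is independent of $(y,X^\top y)$. Its rows are independent $N(0,I-q\beta_0\beta_0^\top/v)$ vectors. Moreover,
$$X^\top y/n=\beta_0+n^{-1/2}z+o_P(1)$$
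in Euclidean norm, where $z\sim N(0,I)$ is independent of $W$.

**Step 2: Resolvent limits.** Let $\Lambda=W^\top W/p+\lambda I$ and $e=\beta_0/\|\beta_0\|$. In an orthonormal basis beginning with $e$, write $W=(w,W')$. Then $W'$ is standard Gaussian, and $w$ is an independent Gaussian vector whose entries have variance tending to $1-qh^2$. The Schur complement formula gives
$$(e^\top\Lambda^{-1}e)^{-1}=\lambda+\frac\lambda p\,w^\top(W'W'^\top/p+\lambda I)^{-1}w .$$
By (F2), $\lambda p^{-1}\operatorname{tr}(W'W'^\top/p+\lambda I)^{-1}\to a-1+\lambda g=a/(1+g)$. So for every $\lambda>0$,
$$p^{-1}\operatorname{tr}\Lambda^{-1}\to g,\qquad e^\top\Lambda^{-1}e\to b,\qquad\text{where}\quad \frac1b=\frac1g-\frac{qh^2a}{1+g}.$$
Both random functions are convex in $\lambda$, so their derivatives also converge. At the chosen $\lambda$ we have $g=x/(1-x)$ and $b=g/(1-qh^2ax)$. Differentiation gives
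$$p^{-1}\operatorname{tr}\Lambda^{-2}\to\frac{g^2}{1-ax^2},\qquad e^\top\Lambda^{-2}e\to b^2\,\frac{1-qh^2ax^2}{1-ax^2}.$$

**Step 3: The risks.** We have $\hat\beta_{f,q}=\{c+o(1)\}\Lambda^{-1}X^\top y/n$ with $c=(1-qh^2)/(q\gamma)$. Here $cg=(h^2-r)/\gamma$, and (S1) gives $cb=r/h^2$. Therefore $\langle\hat\beta_{f,q},\beta_0\rangle\to r$ and
$$\|\hat\beta_{f,q}\|^2\to\frac{r^2/h^2-qr^2ax^2+(h^2-r)^2/\gamma}{1-ax^2}.$$
By (S1), $(h^2-r)^2/\gamma=r-r^2/h^2-r(1-qr)ax^2$. So the last limit equals $r$, and both claimed limits follow.

**Step 4: Encoding.** Each cohort truncates the entries of $X_k^\top y_k$ at $\pm p^2$ and rounds them to multiples of $1/p$. This costs $O(Kp\log p)=o(np)$ bits. It changes $X^\top y/n$ by $o_P(1)$.

The panel is sent by rejection sampling with shared randomness, in the manner of Harsha et al. (2010). Consider a cohort with $\nu=w_kp>0$. Let $\iota$ be the logarithm of the density of $W_k$ given the data, relative to the standard Gaussian law. Then
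$$\iota(W_k)=\tfrac\nu2\log\tfrac1{1-q}+\tfrac12\big(\|W_k\|_F^2-\|Z_k\|_F^2\big).$$
Put $t=\frac\nu2\log\frac1{1-q}+\nu^{3/4}$ and $\delta=\mathbb P\{\iota(W_k)>t\mid X_k,y_k\}$. The matrix $W_k$ is centered Gaussian with covariance at most the identity. Chi-square tail bounds therefore give $\mathbb E\delta\le2e^{-c'\sqrt p}$ for an absolute constant $c'>0$.

Let $\omega$ contain $\lceil pe^t\rceil$ independent standard Gaussian candidates for this cohort. The cohort accepts each with probability $e^{\iota-t}\mathbf 1\{\iota\le t\}$. It sends the index of the first accepted candidate, or the index $1$ if there is none. Given the data, the selected candidate has the law of $W_k$ up to total variation distance
$$\delta+e^{-p(1-\delta)}\le3\delta+e^{-p/2}.$$
The expected errors sum to $o(1)$ over the cohorts. The total message length is $u(q)\,p\sum_kw_k+o(np)$. A suitable choice of $\sum_kw_k=fn-o(n)$ meets the budget. ∎

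## S.2 Proof of Theorem 3

Constants $c$ in this section depend only on $a$.

**Step 1: Choice of $\ell$.** Let $T^{(l)}=(M,\xi_1,\dots,\xi_l)$ and
$$s_l=\mathbb E\big\|\mathbb E[\Gamma^{-1}\xi\mid T^{(l)},\xi]\big\|^2,\qquad t_l=\mathbb E\big\|\mathbb E[\Gamma\mid T^{(l)}]\big\|_F^2 .$$
Both sequences are nondecreasing, with $s_l\le p/a$ and $t_l\le p$. Hence some $\ell\in\{0,J,\dots,(J^2-1)J\}$ satisfies
$$(s_{\ell+J}-s_\ell)+(t_{\ell+J}-t_\ell)\le cp/J^2 .$$
Put $T=T^{(\ell)}$ and $\zeta_j=\xi_{\ell+j}$ for $j\le J$. Define
$$e_j=\mathbb E[\Gamma^{-1}\zeta_j\mid T,\zeta_1,\dots,\zeta_J]-\mathbb E[\Gamma^{-1}\zeta_j\mid T,\zeta_j],\qquad \Delta_j=\mathbb E[\Gamma\mid T,\zeta_j]-\bar\Gamma .$$
By exchangeability and the Pythagorean identity,
$$\mathbb E\|e_j\|^2=s_{\ell+J-1}-s_\ell\le cp/J^2,\qquad\mathbb E\|\Delta_j\|_F^2=t_{\ell+1}-t_\ell\le cp/J^2.\tag{S2}$$
The second bound handles the second term in the theorem.

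**Step 2: A separate covariance for each sample.** Condition on $T$. Let $\nu$ be the law of $\Gamma$, and let $\phi_\Gamma$ be the $N(0,\Gamma)$ density. The samples $\zeta_1,\dots,\zeta_J$ have joint density
$$\pi^{(J)}(z_1,\dots,z_J)=\int\prod_j\phi_\Gamma(z_j)\,\nu(d\Gamma).$$
Given the samples, draw $\Gamma_1,\dots,\Gamma_J$ independently, with $\Gamma_j$ from the law $\phi_\Gamma(\zeta_j)\nu(d\Gamma)/\pi_T(\zeta_j)$. Given these matrices, the samples have a density proportional to
$$\pi^{(J)}(z_1,\dots,z_J)\prod_j\frac{\phi_{\Gamma_j}(z_j)}{\pi_T(z_j)} .$$
Its logarithmic gradient in $z_j$, evaluated at the samples, is $-(\Gamma_j^{-1}\zeta_j+e_j)$. This gradient grows at most linearly, and the density has finite second moments, so we may integrate by parts.

Let $\zeta=J^{-1/2}\sum_j\zeta_j$. For smooth compactly supported $\psi$,
$$\mathbb E\big[(\Gamma_j^{-1}\zeta_j+e_j)\psi(\zeta)\mid\Gamma_1,\dots,\Gamma_J\big]=J^{-1/2}\,\mathbb E\big[\nabla\psi(\zeta)\mid\Gamma_1,\dots,\Gamma_J\big].$$
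Put $\hat\Gamma=J^{-1}\sum_j\Gamma_j$. Multiply by $J^{-1/2}\hat\Gamma^{-1}\Gamma_j$ and sum over $j$. This gives $\mathbb E[Y\psi(\zeta)]=\mathbb E\nabla\psi(\zeta)$, where
$$Y=\hat\Gamma^{-1}\Big(\zeta+J^{-1/2}\sum_j\Gamma_je_j\Big).$$
Given $\Gamma$, the vector $\zeta$ is exactly $N(0,\Gamma)$. Its density given $T$ is therefore $\pi_T$, and we conclude that
$$-\nabla\log\pi_T(\zeta)=\mathbb E[Y\mid T,\zeta].$$

**Step 3: Averaging.** Put $v=\bar\Gamma^{-1}\zeta$. By Jensen's inequality, it suffices to bound $\mathbb E\|Y-v\|^2$. We have
$$Y-v=\hat\Gamma^{-1}\Big\{(\bar\Gamma-\hat\Gamma)v+J^{-1/2}\sum_j\Gamma_je_j\Big\}.$$
By (S2), the second term in braces has mean square at most $cp/J$.

Given $T$ and the samples, the $\Gamma_j$ are independent with means $\bar\Gamma+\Delta_j$. Hence
$$\mathbb E\|(\hat\Gamma-\bar\Gamma)v\|^2\le J^{-1}\mathbb E\|v\|^2+\mathbb E\|\Delta_1v\|^2 .$$
Given $(T,\Gamma,\zeta_1)$, the vector $\zeta$ has mean $J^{-1/2}\zeta_1$ and covariance at most $I$. Since $\|\Delta_1\|_{\rm op}\le1$,
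$$\mathbb E\|\Delta_1v\|^2\le a^{-2}\big(p/J+\mathbb E\|\Delta_1\|_F^2\big).$$
Together with $\mathbb E\|v\|^2\le p/a^2$ and (S2), this gives $\mathbb E\|Y-v\|^2\le cp/J$. ∎

## S.3 Proof of Theorem 4

Put $\varepsilon=m/p\le\alpha/G$, and define
$$\bar C=\mathbb EC,\qquad D=I-\bar C,\qquad d=\|D\|_F/\sqrt p,\qquad r=\rho d,\qquad F(y)=\frac{y^2}{1-y}.$$
On $[0,1)$, the function $F$ is increasing and convex. So is $s\mapsto F(\sqrt s)=\sum_{j\ge2}s^{j/2}$.

Constants $c$ in this section depend only on $\rho$ and $\alpha$. We write $\eta_G$ for numbers that depend only on $\rho,\alpha,B,G$ and tend to $0$ as $G\to\infty$. All statements are for large $G$ and $p\ge p_0(G)$.

### S.3.1 A self-consistent inequality

**Lemma S.1.** *We have*
$$F(d)\le\alpha r+\frac1p\sum_k\mathbb E\operatorname{tr}F(D^{1/2}N_kD^{1/2})+c\sqrt\varepsilon .$$

*Proof.* Let $H_k=N_k(I-N_k)^{-1}$. We have $0\preceq N_k\preceq\rho I$, $\operatorname{tr}N_k=\rho m$ and $\mathbb EN_k=\rho\varepsilon I$. Therefore
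$$H_k\preceq cN_k,\qquad\operatorname{tr}H_k\le cm,\qquad\mathbb EH_k\preceq c\varepsilon I .$$
By operator convexity of the inverse, $\bar C^{-1}\preceq I+\sum_k\mathbb EH_k\preceq cI$.

Let $C_k$ denote $C$ with the $k$th summand omitted, and define $C_{kl}$ likewise. The Woodbury formula gives $0\preceq C_k-C\preceq C_kH_kC_k$. By independence,
$$\|\mathbb EC_k-\bar C\|_{\rm op}\le c\varepsilon.\tag{S3}$$

**Step 1: Concentration.** Let $Z$ be an $m\times p$ standard Gaussian matrix and $V=(ZZ^\top)^{-1/2}Z$. By (F1), $V^\top V=\mathbb E[Z^\top Z\mid V]/p$. For fixed $A\succeq0$, the map $N\mapsto\operatorname{tr}(ANAN)$ is convex. Two applications of Jensen's inequality give
$$\mathbb E\operatorname{tr}(AN_lAN_l)\le p^{-2}\,\mathbb E\operatorname{tr}(AZ^\top ZAZ^\top Z)=\frac{m(m+1)\operatorname{tr}A^2+m(\operatorname{tr}A)^2}{p^2}.$$

Fix $k$ and condition on $H=H_k$. For $l\ne k$ we have $0\preceq C_{kl}-C_k\preceq cC_{kl}N_lC_{kl}$. The matrix $A=C_{kl}HC_{kl}$ is independent of $N_l$, with $\|A\|_{\rm op}\le c$ and $\operatorname{tr}A\le cm$. The last display gives
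$$\mathbb E\|H^{1/2}(C_{kl}-C_k)H^{1/2}\|_F^2\le c\varepsilon^2m .$$
Now (F5), (S3) and $G\varepsilon\le\alpha$ yield
$$\mathbb E\|H^{1/2}(C_k-\bar C)H^{1/2}\|_F^2\le c\varepsilon m.\tag{S4}$$

**Step 2: A trace identity.** Taking expectations in $I-C=\sum_kH_kC$ gives $D=\sum_k\mathbb E[H_kC]$. With $\Theta=\bar C^{-1}D$, it follows that
$$\operatorname{tr}F(D)=\sum_k\mathbb E\operatorname{tr}(H_kC\Theta).$$
Again write $H=H_k$. By the Woodbury formula,
$$\operatorname{tr}(HC\Theta)=\operatorname{tr}\big\{(I+H^{1/2}C_kH^{1/2})^{-1}\,H^{1/2}C_k\Theta H^{1/2}\big\}.$$
The second factor has Frobenius norm at most $c\sqrt m$. By (S4), replacing $C_k$ with $\bar C$ inside the inverse changes the expectation by at most $cm\sqrt\varepsilon$.

The resulting expression is linear in $C_k$, which is independent of $H$. By (S3), replacing this occurrence with $\bar C$ costs at most $cm\varepsilon$. What remains is
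$$\operatorname{tr}\{(H^{-1}+\bar C)^{-1}D\}=\operatorname{tr}\{(N_k^{-1}-D)^{-1}D\}=\operatorname{tr}(N_kD)+\operatorname{tr}F(D^{1/2}N_kD^{1/2}).$$
This computation is for invertible $N_k$, and the result extends to all $N_k$ by continuity.

Finally, $\mathbb E\operatorname{tr}(N_kD)=\rho\varepsilon\operatorname{tr}D\le mr$. Also $\operatorname{tr}F(D)\ge pF(d)$, by convexity of $F(\sqrt s)$. Summing over $k$ proves the lemma. ∎

### S.3.2 An information bound

**Lemma S.2.** *For each $k$,*
$$\frac1m\,\mathbb E\operatorname{tr}F(D^{1/2}N_kD^{1/2})\le r^2\,\Phi\Big(r,\ (1+\eta_G)\frac{\mathrm I(V_k;T_k)}{mp}+\eta_G\Big)+\eta_G .$$

*Proof.* Drop the index $k$, and let $L=\lceil G^{1/3}\rceil$.

**Step 1: Reduction to small subspaces.** List the eigenvalues of $D$ in decreasing order. Split them into $L$ consecutive blocks whose sizes $p_j$ differ by at most one. Let $P_j$ project onto the eigenvectors of block $j$, and let $d_j$ be the largest eigenvalue in that block. Then $D\preceq D'=\sum_jd_jP_j\preceq I$. Since $d_{j+1}$ is at most every eigenvalue in block $j$,
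$$d'^2:=L^{-1}\sum_jd_j^2\le d^2+2/L .$$

Let $Y=D'^{1/2}ND'^{1/2}$. Comparing $N^{1/2}DN^{1/2}$ with $N^{1/2}D'N^{1/2}$ shows that $\operatorname{tr}F(D^{1/2}ND^{1/2})\le\operatorname{tr}F(Y)$.

Since $\operatorname{tr}Y\le m$, the eigenvalues of $Y$ below $1/L$ contribute at most $cm/L$ to $\operatorname{tr}F(Y)$. At most $Lm$ eigenvalues remain. Choose $T$-measurable projections $U_j\preceq P_j$, each of rank $Lm$, so that the range of $U=\sum_jU_j$ contains the remaining eigenvectors. This is possible because $Lm<p_j$ for large $G$. Convexity of $\operatorname{tr}F$ gives
$$\operatorname{tr}F(Y)-\frac{cm}L\le\operatorname{tr}F(UYU)\le\mathbb E\Big[\operatorname{tr}F\Big(\rho\sum_jd_jVU_jV^\top\Big)\,\Big|\,T\Big].\tag{S5}$$
Here we used that $UD'^{1/2}V^\top VD'^{1/2}U$ and $\sum_jd_jVU_jV^\top$ have the same nonzero eigenvalues.

**Step 2: Removing the anisotropy.** Put
$$S_j=VP_jV^\top,\qquad Q_j=S_j^{-1/2}\,VU_jV^\top\,S_j^{-1/2},$$
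so that $0\preceq Q_j\preceq I$. The $P_j$ are nonrandom. By (F1), $\max_j\|LS_j-I\|_{\rm op}\le c\sqrt{L\varepsilon}$ with probability tending to one as $p\to\infty$.

On this event, $\rho\sum_jd_jVU_jV^\top$ is within $c\sqrt{L\varepsilon}$ of $\bar Q=\rho L^{-1}\sum_jd_jQ_j$ in operator norm. Both matrices always have spectrum in $[0,\rho]$, where $F$ is Lipschitz. Replacing the first by $\bar Q$ in (S5) therefore changes the expectation by at most $\eta_Gm$.

Let $q_{1j},\dots,q_{mj}$ be the diagonal entries of $Q_j$ in an eigenbasis of $\bar Q$. By the Cauchy–Schwarz inequality, the $i$th eigenvalue of $\bar Q$ satisfies
$$\frac\rho L\sum_jd_jq_{ij}\le\rho d'\Big(\frac1L\sum_jq_{ij}^2\Big)^{1/2}.$$
Convexity of $F(\sqrt s)$ then gives
$$\operatorname{tr}F(\bar Q)\le\frac1L\sum_{i,j}F(\rho d'q_{ij})\le\frac1L\sum_{i,j}F(rq_{ij})+\eta_Gm .$$
By (1), $F(rq)\le r^2\Phi(r,u(q))$. By Hadamard's inequality, $\sum_iu(q_{ij})\le-\frac12\log_2\det(I-Q_j)$. Since $\Phi(r,\cdot)$ is concave and increasing,
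$$\frac1m\,\mathbb E\operatorname{tr}F(\bar Q)\le r^2\,\Phi\Big(r,\frac{\mathbb E\,\Xi}{2mL}\Big)+\eta_G,\qquad\Xi=-\sum_j\log_2\det(I-Q_j).\tag{S6}$$

**Step 3: Bounding $\mathbb E\,\Xi$.** Suppose first that the $U_j$ are fixed and $V=(ZZ^\top)^{-1/2}Z$ is a uniform frame. Then
$$\det(I-Q_j)=\frac{\det\{Z(P_j-U_j)Z^\top\}}{\det(ZP_jZ^\top)}.$$
These ratios are independent over $j$. By (F3), their product is distributed as a product of $Lm$ independent $\mathrm{Beta}(x,y)$ variables, with $x=(p_j-Lm-i+1)/2$ and $y=Lm/2$.

Take $t=(\lfloor p/L\rfloor-Lm-m-1)/2$, so that $x-t\ge1$. Write $\mathrm B$ for the beta function. Each factor has moment of order $-t$ equal to
$$\frac{\mathrm B(x-t,y)}{\mathrm B(x,y)}\le\frac{\mathrm B(1,y)}{\mathrm B(x,y)}=\frac{\Gamma(x+y)}{\Gamma(x)\Gamma(y+1)}\le\Big\{\frac{e(x+y)}y\Big\}^y\le\Big(\frac e\varepsilon\Big)^{Lm/2}.$$
Here $\Gamma(\cdot)$ is the gamma function. We used $\Gamma(x+y)\le(x+y)^y\,\Gamma(x)$ and $\Gamma(y+1)\ge(y/e)^y$.

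This bound is uniform in the $U_j$. Applying (F4) to $t\,\Xi$ gives
$$t\,\mathbb E\,\Xi\le\mathrm I(V;T)+\tfrac12L^2m^2\log_2(e/\varepsilon).$$
We have $t\ge(1-\eta_G)p/(2L)$ and $L^2\varepsilon\log_2(e/\varepsilon)\le\eta_G$. Hence
$$\frac{\mathbb E\,\Xi}{2mL}\le(1+\eta_G)\frac{\mathrm I(V;T)}{mp}+\eta_G .$$
Combining this with (S5) and (S6) proves the lemma. ∎

### S.3.3 Conclusion

Insert Lemma S.2 into Lemma S.1. Use the concavity of $\Phi(r,\cdot)$, the information budget, and the uniform continuity of $\Phi$ on $[0,\rho]\times[0,B+1]$. We obtain
$$F(d)\le\alpha r+\alpha r^2\Phi(r,B)+\eta_G .$$
Since $F(d)=r^2/\{\rho(\rho-r)\}$, for $r>0$ this reads
$$\frac{\alpha r^2}{\rho-r}\Big[\frac1{\alpha\rho}-(\rho-r)\Big\{\frac1r+\Phi(r,B)\Big\}\Big]\le\eta_G .$$
By Section S.1.1, the left side vanishes at $r_*(\rho,1/\alpha,B)$ and is strictly increasing beyond that point. For large $G$ we therefore have $r\le r_*(\rho,1/\alpha,B)+\rho\eta$. The theorem follows from
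$$p^{-1}\mathbb E\operatorname{tr}C=1-p^{-1}\operatorname{tr}D\ge1-d=1-r/\rho .\qquad∎$$

## S.4 Proof of Theorem 1

For the upper bound on the risk, use Theorem 2 with the parameters of Corollary 1, and project the estimator onto the unit ball. The projection changes neither $A^2$ nor the limiting loss. Since the convergence holds along every sequence in $\mathcal B_p$, the expectations converge uniformly on $\mathcal B_p$.

The Gaussian prior gives $\mathcal B_p$ probability tending to one, and under it $\mathbb E\|\beta_0\|^4$ is bounded. So this protocol also attains the stated Bayes limits. For the same reason, it suffices to prove the converse under this prior. In the minimax problem we may assume $\|\hat\beta\|\le1$. In the Bayes problem, projecting onto the unit ball increases the risk by at most $o(1)$. We therefore assume $\|\hat\beta\|\le1$, and write
$$\beta_0=h\,\theta/\sqrt p,\qquad\theta\sim N(0,I).$$

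**Step 1: Reduction to orthogonal designs.** Fix $\rho\in(h^2,1)$, $\alpha>1/\gamma$ and $\eta>0$. Fix a large $G$, and put $m=\lfloor\alpha p/G\rfloor$. Since $\max_kn_k=o(p)$, the cohorts can be packed into $G$ groups of at most $m$ individuals each. We let each group pool its data and send the concatenation of its messages.

Now give group $k$ a uniform frame $V_k$ and the observation
$$z_k=\sqrt\rho\,V_k\theta+\sqrt{1-\rho}\,\epsilon_k',\qquad\epsilon_k'\sim N(0,I_m).$$
The group can simulate $m$ individuals from the original model as follows. It draws $A=(ZZ^\top/p)^{1/2}$ from a fresh Gaussian matrix $Z$, and uses the design $\sqrt p\,AV_k$. Its response is $hAz_k/\sqrt\rho$ plus independent Gaussian noise with covariance
$$(1-h^2)I-h^2(1-\rho)A^2/\rho .$$
Since $\rho>h^2$, (F1) shows that for large $G$ this matrix is positive definite with probability tending to one. The simulation is thus exact up to total variation distance $o(1)$.

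It suffices to treat arbitrary protocols in this new model. Our bounds will be uniform over protocols, so we fix all shared and simulation randomness. Each message $M_k$ is then a function of $(V_k,z_k)$.

**Step 2: Enlarging the messages.** Given $(V_k,z_k)$, the law of $\theta$ is $N(\mu_k,I-\rho V_k^\top V_k)$, where $\mu_k=\sqrt\rho\,V_k^\top z_k$. Put
$$\Gamma_k=(1-1/p)I-\rho V_k^\top V_k .$$
We can write $\theta=\tilde\mu_k+\xi^{(k)}$, where, given $(V_k,z_k)$, the summands are independent with laws $N(\mu_k,I/p)$ and $N(0,\Gamma_k)$. To construct this split, draw $\tilde\mu_k$ from its conditional law given $(\theta,V_k,z_k)$, independently for each $k$.

Apply Theorem 3 with $\Gamma=\Gamma_k$, $M=(M_k,\tilde\mu_k)$, $\xi=\xi^{(k)}$, $a=(1-\rho)/2$ and $J=\lfloor p^{1/4}\rfloor$. This produces
$$T_k=(M_k,\tilde\mu_k,\xi^{(k)}_1,\dots,\xi^{(k)}_{\ell_k}),\qquad\ell_k\le p^{3/4}.$$
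Give the analyst $T=(T_1,\dots,T_G)$. Conditionally on $\theta$, the pairs $(V_k,T_k)$ are independent, and each $V_k$ is uniform.

The added variables carry little information. Given $(V_k,z_k)$, the vectors $\tilde\mu_k,\xi^{(k)},\xi^{(k)}_1,\dots$ are independent and Gaussian. Each has unconditional covariance at most $I$. By the Gaussian maximum entropy bound, their joint mutual information with $(V_k,z_k)$ is at most
$$\tfrac p2\log_2p+(\ell_k+1)\tfrac p2\log_2(1/a)=o(p^2).$$
These vectors determine $\theta$, and $M_k$ is a function of $(V_k,z_k)$. Hence $\mathrm I(V_k;T_k\mid M_k,\theta)=o(p^2)$.

For every value $t$ of $\theta$, the information $\mathrm I(V_k;M_k\mid\theta=t)$ is at most the length of $M_k$. Also $Gm/n\to\alpha\gamma>1$. By the chain rule and Markov's inequality,
$$\sum_k\mathrm I(V_k;T_k\mid\theta=t)\le BGmp\tag{S7}$$
for all $t$ outside a set of probability $o(1)$.

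**Step 3: The posterior covariance.** By conditional independence, the density of $\theta$ given $T$ is proportional to
$$\phi_I(\theta)^{1-G}\prod_k\pi_{T_k}(\theta-\tilde\mu_k).$$
Let $\bar\Gamma_k=\mathbb E[\Gamma_k\mid T_k]$ and $\Lambda=I+\sum_k(\bar\Gamma_k^{-1}-I)$, so that $\Lambda\succeq I$. By Theorem 3, the negative logarithmic gradient of this density is
$$\Lambda\theta-\sum_k\bar\Gamma_k^{-1}\tilde\mu_k+e,\qquad\mathbb E\|e\|^2\le cG^2p/J=o(p).$$
Put $\hat\theta=\mathbb E[\theta\mid T]$ and $\Omega=\operatorname{Cov}(\theta\mid T)$. Integrating this gradient by parts against $\theta-\hat\theta$ gives
$$\Lambda\Omega+\mathbb E[e(\theta-\hat\theta)^\top\mid T]=I .$$
Consequently,
$$\mathbb E\|\Omega-\Lambda^{-1}\|_{\rm tr}\le\mathbb E\big[\|e\|\,\|\theta-\hat\theta\|\big]=o(p).\tag{S8}$$
In particular, $\mathbb E\|\Omega\|_{\rm op}=o(p)$.

**Step 4: Applying Theorem 4.** Let $N_k=\rho\,\mathbb E[V_k^\top V_k\mid T_k,\theta]$, and define $C$ from these matrices as in (5). The pairs $(T_k,\theta)$ and $(T_k,\xi^{(k)})$ determine each other. The second term in Theorem 3 therefore gives $\mathbb E\|I-N_k-\bar\Gamma_k\|_F^2=o(p)$. All the matrices being inverted are bounded below, so
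$$\mathbb E\|C-\Lambda^{-1}\|_F^2=o(p).$$

Apply Theorem 4 conditionally on $\theta=t$, for each $t$ satisfying (S7). Together with (S8), this gives
$$\liminf_{p\to\infty}\ \frac1p\,\mathbb E\operatorname{tr}\Omega\ \ge\ 1-\frac{r_*(\rho,1/\alpha,B)}\rho-\eta .$$
Every estimator is a function of $T$, so its risk is at least $h^2\,\mathbb E\operatorname{tr}\Omega/p$.

For the accuracy, let $v$ be any $T$-measurable unit vector. Then
$$\mathbb E\langle v,\theta\rangle^2\le\mathbb E\|\hat\theta\|^2+\mathbb E\|\Omega\|_{\rm op}=p-\mathbb E\operatorname{tr}\Omega+o(p).$$
Since $\|\beta_0\|^2\to h^2$ in mean, it follows that
$$\mathbb EA^2(\hat\beta)\le h^2\big(1-\mathbb E\operatorname{tr}\Omega/p\big)+o(1).$$

Finally, let $\eta\downarrow0$, $\rho\downarrow h^2$ and $\alpha\downarrow1/\gamma$. By the continuity in Proposition 1, the limiting risk is at least $h^2-r_*$ and the limiting accuracy is at most $r_*$. ∎
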